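\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemapp}{Lemma}
\newtheorem*{ass}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\nr}[2]{\|#1\|_{(#2)}}

\begin{document}
\begin{frontmatter}
\title{Conditional Expected Shortfall with Zero-Mean Innovations: The Lighter Tail Sets the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expected shortfall (ES) is usually estimated from the loss tail, and the estimate converges slowly when that tail has infinite variance. We show that, for innovations with mean zero, the optimal rate is set by the lighter of the two tails. First, for independent innovations with any zero-mean law, we prove a finite-sample bound for an empirical likelihood estimator that need not know which tail is lighter. The bound has universal constants. It holds with probability $1-12e^{-r}$ at every level $\alpha\le1/2$ with $6\le r\le n\alpha/C$, simultaneously for all volatility fits whose squared log errors sum to at most $r$. When such fits are allowed, it is sharp at every law. Second, we find the local minimax rate for conditional ES at a fixed level in an identified, stable linear GARCH($p,q$) model with positive coefficients, unknown constant mean and continuous i.i.d.\ zero-mean innovations. The rate is $n^{-1/2}$ if and only if at least one innovation tail has finite variance. With an unknown mean, this improvement is lost if volatility is constant.
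\end{abstract}
\end{frontmatter}

\section{Introduction}
Market risk is commonly reported through value at risk (VaR), a quantile of the return distribution, and expected shortfall (ES), the average return beyond that quantile. ES reflects the size of extreme losses, and this makes it the harder of the two to estimate. Much of its value may come from losses that are too rare to appear in the sample.

For time series, the usual procedure fits a volatility model and then estimates the tail from the standardised residuals (McNeil and Frey, 2000). Taylor (2008) obtained ES from an expectile, through a formula that involves the mean. Wu et al.\ (2018) joined the two approaches in the linear GARCH model. They fit volatility by composite asymmetric least squares and use empirical likelihood to find the expectile level that matches a given quantile. Their aim is a method that is distribution-free and withstands heavy tails, although their theory requires more than four moments of the returns. Their work leads to the question studied here: how accurately can conditional ES be estimated if the innovations are known only to have mean zero?

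Earlier work on ES under heavy tails falls into three groups. The first is asymptotic. Under infinite variance, Linton and Xiao (2013) derive a stable limit for the sample ES, and Hill (2015) restores normality by trimming; both rates are slower than $n^{-1/2}$. Peng (2004) develops empirical likelihood for a heavy-tailed mean. The second group gives finite-sample guarantees under moment bounds that cover the losses (Prashanth et al., 2020; Agrawal et al., 2021; Bartl and Eckstein, 2024). The third consists of impossibility results for unrestricted tails, from Bahadur and Savage (1956) to Coelho (2026). In all three, the loss tail determines what can be done. None of these papers restricts the mean.

Several known ideas enter our answer. A known mean can serve as an empirical likelihood constraint (Qin and Lawless, 1994) or a control variate (Szechtman and Glynn, 2001), which improves the constant when the variance is finite. In economics, a high average return in quiet times is read as compensation for an unobserved crash (Rietz, 1988). Minimising a functional over a confidence set is the device of Donoho (1988). Dang et al.\ (2023) study optimality at individual distributions for the mean, and we use a two-point benchmark in the same spirit. Finally, Newey and Steigerwald (1997) showed that an extra location parameter lets a non-Gaussian quasi-likelihood identify the mean of a heteroscedastic model.

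To summarise, Theorems \ref{upper} and \ref{lower} determine the accuracy attainable from residuals at every zero-mean law, up to universal constants, for volatility fits of a given precision. Theorem \ref{garch} gives the local minimax rate for conditional ES at a fixed level in linear GARCH models with an unknown constant mean, under Assumptions [B1]--[B3]. These assumptions require only a first moment of the innovations. In particular, if gains have finite variance, conditional ES can be estimated at rate $n^{-1/2}$ for every integrable loss tail.

Section 2 reviews the risk measures and explains the difficulties. Section 3 describes the estimator, Section 4 states its properties, and Section 5 concludes. All proofs are in the appendix.

\section{Related risks, difficulties and motivation}
\subsection{Three tail-related risks}
Let $0<\alpha\le1/2$, and let $G$ be a law with finite mean $\mu(G)$. Its VaR is $Q_\alpha(G)=G^{-1}(\alpha)$, and $ES_\alpha(G)=\alpha^{-1}\int_0^\alpha G^{-1}(u)\,du$. By Rockafellar and Uryasev (2002),
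\begin{equation}\label{RU}
S(G):=-\alpha ES_\alpha(G)=\min_y\Big\{\int(y-x)_+\,dG(x)-\alpha y\Big\},
\end{equation}
and the minimum is attained at $Q_\alpha(G)$. Note that $S(G)+\mu(G)=\int_\alpha^1G^{-1}(u)\,du$.

Let $\varepsilon$ have a non-degenerate law $F$ with mean zero, and write $Q$ and $ES$ for its VaR and ES. The expectile level that matches $Q$ is (Jones, 1994)
\begin{equation}\label{tau}
\tau=\frac{\alpha(Q-ES)}{2\alpha(Q-ES)-Q}.
\end{equation}
Write $\varepsilon=F^{-1}(U)$ with $U$ uniform, and put
\[
Z^-=-\varepsilon\,1\{U\le\alpha\},\qquad Z^+=\varepsilon\,1\{U>\alpha\}.
\]
Both variables have mean $S(F)$. The first contains the loss tail and the second contains the gain tail.

\subsection{Conditional risk in the linear GARCH model}
For $t\ge1$, $p\ge0$ and $q\ge1$, let
\begin{equation}\label{model}
Y_t=m_0+\sigma_t\varepsilon_t,\qquad
\sigma_t=\beta_0+\sum_{i=1}^p\beta_i\sigma_{t-i}+\sum_{j=1}^q\gamma_j|Y_{t-j}-m_0|.
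\end{equation}
Wu et al.\ (2018) take $m_0=0$. With i.i.d.\ innovations, the conditional ES of $Y_{n+1}$ is $ES_{n+1}=m_0+\sigma_{n+1}ES_\alpha(F)$.

\subsection{Motivation}
\textbf{Reweighting the sample is not enough.} Wu et al.\ (2018) use two estimating equations for two unknowns. When the equations are solved exactly, their ES estimate equals the sample ES of the residuals. Adding the constraint of zero mean in the usual way does not cure the problem. Let $\alpha=1/8$, and let $\varepsilon$ equal $1$, $-1$ and $-1-1/(2\pi)$ with probabilities $3/4$, $1/4-\pi$ and $\pi$, where $n\pi$ is small. Then $ES=-5$. A typical sample contains only $\pm1$, so every reweighting of it has ES at least $-1$. Yet the sample mean is near $1/2$, and $-1-(1/2)/\alpha=-5$.

\textbf{The lighter tail cannot be read from the sample.} In this example the heavy tail is invisible. A rule that selects the tail that looks lighter can work for a fixed law as $n\to\infty$, but it has no uniform guarantee. We use the fact that $Z^-$ and $Z^+$ are both bounded below. Each then gives a lower confidence bound for $S(F)$ with no tail assumption, and the larger bound is as accurate as the better of the two.

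\textbf{The mean of returns is rarely known.} For i.i.d.\ returns with unknown $m_0$, the condition $\E\varepsilon=0$ is empty. In (\ref{model}), however, every conditional location has the form $m_0+\kappa\sigma_t$. Variation in $\sigma_t$ separates $m_0$ from $\kappa$, so $m_0$ can be estimated from the centre of the distribution.

\section{Combining quasi-likelihood and empirical likelihood}
\subsection{Estimating the mean and the volatility}
Let $\vartheta=(m,\kappa,\phi)$, where $\phi$ collects the coefficients in (\ref{model}). Compute $\tilde\sigma_t(\vartheta)$ from the recursion, with the presample values of $\sigma$ and $|Y-m|$ set to zero. Following Newey and Steigerwald (1997), and using the Cauchy density, let $\hat\vartheta$ minimise
\begin{equation}\label{ql}
\sum_{t=1}^n\Big[\log\tilde\sigma_t(\vartheta)+\log\Big\{1+\Big(\frac{Y_t-m}{\tilde\sigma_t(\vartheta)}-\kappa\Big)^2\Big\}\Big]
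\end{equation}
over a set $\Theta$. Put $\hat\sigma_t=\tilde\sigma_t(\hat\vartheta)$ and $\hat\varepsilon_t=(Y_t-\hat m)/\hat\sigma_t$. The residuals are not recentred.

\subsection{Empirical likelihood for the innovation ES}
For $r>0$, consider the empirical likelihood region (Owen, 1990)
\[
\mathcal W_r=\Big\{w\in(0,\infty)^n:\ \sum_tw_t=n,\ \sum_t\log w_t\ge-60r\Big\}.
\]
Let $G_w$ put mass $w_t/n$ at $\hat\varepsilon_t$, and define
\begin{equation}\label{est}
\widehat{ES}=-\frac1\alpha\min_{w\in\mathcal W_r}\big\{S(G_w)+\mu(G_w)_+\big\}.
\end{equation}
The second term represents unobserved losses. A positive mean can be removed by a vanishing mass far to the left, which costs no likelihood and raises $S$ by $\mu(G_w)$. A negative mean can be removed by a mass far to the right, which leaves $S$ unchanged. By (\ref{RU}), computing (\ref{est}) takes at most $n$ convex programs.

\subsection{Estimating the conditional risks}
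The forecast is $\widehat{ES}_{n+1}=\hat m+\hat\sigma_{n+1}\widehat{ES}$. Let $\hat F_n$ be the empirical law of the residuals, put $\hat Q=Q_\alpha(\hat F_n)$, and obtain $\hat\tau$ by inserting $\hat Q$ and $\widehat{ES}$ in (\ref{tau}). For pointwise asymptotics we also use the simpler forecast
\[
\widetilde{ES}_{n+1}=\hat m-\hat\sigma_{n+1}\{S(\hat F_n)+\hat\lambda\mu(\hat F_n)\}/\alpha,
\]
where $\hat\lambda=1$ if $\sum_t(\hat\varepsilon_t)_+^2<\sum_t(\hat\varepsilon_t)_-^2$, and $\hat\lambda=0$ otherwise.

\section{Properties of the estimators}
\subsection{Finite-sample properties of the empirical likelihood step}
For integrable $Z$ and $0<\rho\le1$, define the norm
\[
\nr Z\rho=\sup\{\E[uZ]:\ |u|\le1,\ \E u^2\le\rho\}.
\]
It is the classical $K$-functional between $L^1$ and $L^2$. As $\rho\to0$, it has order $\sqrt\rho$ if $0<\E Z^2<\infty$, and order $\rho^{1-1/a}$ if $P(|Z|>x)\asymp x^{-a}$ with $1<a<2$. Our rate is
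\begin{equation}\label{omega}
\omega_\alpha(F,\rho)=\frac1\alpha\min\big\{\nr{Z^-}\rho,\nr{Z^+}\rho\big\}+|ES|\sqrt{\rho/\alpha}.
\end{equation}

\begin{ass}
A1. The variables $\varepsilon_1,\dots,\varepsilon_n$ are independent. The average $F$ of their laws is non-degenerate and has mean zero.
\end{ass}

The innovation law may thus vary within the window, in which case the target is the ES of the average law. If $m_0$ is known, any volatility fit gives residuals $b_t\varepsilon_t$ with $b_t=\sigma_t/\hat\sigma_t$. Call $b\in(0,\infty)^n$ \emph{$r$-admissible} if $\sum_t\log^2b_t\le r$.

\begin{thm}\label{upper}
There is a universal constant $C_0$ with the following property. Suppose that [A1] holds, $\alpha\le1/2$ and $6\le r\le n\alpha/C_0$. With probability at least $1-12e^{-r}$, simultaneously for all $r$-admissible $b$, the estimator (\ref{est}) computed from $\hat\varepsilon_t=b_t\varepsilon_t$ satisfies
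\[
-C_0|ES|\sqrt{\frac r{n\alpha}}\ \le\ \widehat{ES}-ES\ \le\ C_0\,\omega_\alpha(F,r/n).
\]
\end{thm}

No density is needed, and the volatility fit may depend on the whole sample. The next result shows that the bound is sharp at each individual law.

\begin{thm}\label{lower}
There are universal constants $c_1,C_1>0$ with the following property. For $F$, $\alpha$ and $r$ as above, there are a zero-mean law $G$ with $\omega_\alpha(G,r/n)\le C_1\omega_\alpha(F,r/n)$ and random $r$-admissible factors $b$ such that every estimator based on the residuals errs by at least $c_1\omega_\alpha(F,r/n)$, with probability at least $e^{-r/4}/4>12e^{-r}$, in one of these two cases:
\begin{itemize}
\item the innovations are i.i.d.\ with law $F$, and $\hat\varepsilon_t=b_t\varepsilon_t$;
\item the innovations are i.i.d.\ with law $G$, and $\hat\varepsilon_t=\varepsilon_t$.
\end{itemize}
If the first term of (\ref{omega}) is at least $36$ times the second, one may take $b\equiv1$ and $1/2\le dG/dF\le3/2$.
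\end{thm}

The estimator depends on the confidence level through $r$. This is unavoidable.

\begin{prop}\label{radius}
Fix $\alpha\le1/2$. No estimators $T_n$ based on $n$ i.i.d.\ innovations satisfy
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_FP_F\{|T_n-ES_\alpha(F)|>M\omega_\alpha(F,1/n)\}=0,
\]
where $F$ ranges over the non-degenerate zero-mean laws.
\end{prop}

\begin{cor}\label{moments}
Fix $\alpha\le1/2$ and $s_-,s_+\in[1,2]$, and let $6\le r\le n\alpha/C_0$. Consider the zero-mean laws with $\E\varepsilon_-^{s_-}\le1$ and $\E\varepsilon_+^{s_+}\le1$. The least error for ES that can be guaranteed over this class with probability $1-12e^{-r}$, from $n$ i.i.d.\ innovations, has order $(r/n)^{1-1/\max(s_-,s_+)}$. The estimator (\ref{est}) attains it.
\end{cor}

Since $\E\varepsilon_-=\E\varepsilon_+$, the choice $s_-=1$ imposes nothing further on losses. A bound on $\E\varepsilon_+^2$ therefore yields a two-sided confidence interval of length $O(n^{-1/2})$ that is valid for all loss tails.

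\begin{cor}\label{extreme}
Suppose that $\E\varepsilon=0$, $\E\varepsilon_+^2<\infty$ and $P(\varepsilon<-x)\asymp x^{-a}$ with $a>1$. If $r$ is fixed, $\alpha\to0$ and $n\alpha\to\infty$, then
\[
\frac{\omega_\alpha(F,r/n)}{|ES|}\asymp
\begin{cases}(n\alpha)^{-1/2},&a\ne2,\\ (n\alpha)^{-1/2}\min\{\log(1/\alpha),\log(n\alpha)\}^{1/2},&a=2.\end{cases}
\]
\end{cor}

Among these laws the hardest tail index is two, and heavier loss tails are easier.

\subsection{Asymptotic properties of the conditional risk estimators}
\begin{ass}
B1. The innovations $\varepsilon_t$, $t\ge1$, are i.i.d., with a continuous law $F$ of mean zero. They are independent of the presample values in (\ref{model}), which are otherwise arbitrary.
\end{ass}
\begin{ass}
B2. All $\beta_i$ and $\gamma_j$ are positive. The polynomials $A(z)=1-\sum_{i\ge1}\beta_iz^i$ and $B(z)=\sum_j\gamma_jz^j$ have no common zero. Model (\ref{model}) is stable, in that it has a strictly stationary solution.
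\end{ass}

The function $(l,s)\mapsto\E\log[\{(\varepsilon-l)^2+s^2\}/s]$, $s>0$, has a unique minimiser, namely the conformal barycentre of the atomless law $F$ (Douady and Earle, 1986). We rescale $\varepsilon$, $\beta_0$ and the $\gamma_j$ so that it equals $(\kappa_0,1)$. This leaves the returns unchanged.

\begin{ass}
B3. The set $\Theta$ is compact and convex, and contains $\vartheta_0=(m_0,\kappa_0,\phi_0)$. On $\Theta$, all entries of $\phi$ are positive and $\sum_{i\ge1}\beta_i<1$.
\end{ass}

\begin{prop}\label{first}
Under [B1]--[B3], the quantities $\hat\vartheta-\vartheta_0$, $\hat\sigma_{n+1}/\sigma_{n+1}-1$ and $n^{-1}\sum_t|\hat\varepsilon_t-\varepsilon_t|$ are $O_p(n^{-1/2})$. Moreover, $\sum_{t\le n}\log^2(\sigma_t/\hat\sigma_t)=O_p(1)$.
\end{prop}

By the last assertion, if $m_0$ is known, the fit is $r$-admissible with probability close to one for large $r$. Theorem \ref{upper} then applies even when $\alpha\to0$. From now on $\alpha\le1/2$ is fixed and $m_0$ may be unknown. Put
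\[
\omega_n=\min\big\{\nr{\varepsilon_-}{1/n},\nr{\varepsilon_+}{1/n}\big\}.
\]
Let $\mathcal N_n$ consist of the zero-mean laws $G$ with $1/2\le dG/dF\le3/2$ and $\chi^2(G,F)\le1/n$. Under $P_G$ the innovations for $t\ge1$ have law $G$, while $m_0$, $\phi_0$ and the law of the presample values are unchanged. The error of a forecast $T$ is $\mathrm{Err}(T)=|T-m_0-\sigma_{n+1}ES_\alpha(G)|/\sigma_{n+1}$.

\begin{thm}\label{garch}
Suppose that [B1]--[B3] hold.
\begin{enumerate}
\item[(i)] For $\delta\in(0,1)$ and $r=6+\log(1/\delta)$, there is $M<\infty$ such that
\[
\limsup_{n\to\infty}\sup_{G\in\mathcal N_n}P_G\{\mathrm{Err}(\widehat{ES}_{n+1})>M\omega_n\}\le\delta.
\]
\item[(ii)] There is $c>0$ such that every forecast $T$ based on $Y_1,\dots,Y_n$ satisfies
\[
\sup_{G\in\mathcal N_n}P_G\{\mathrm{Err}(T)\ge c\,\omega_n\}\ge1/6.
\]
This holds even if $T$ uses $m_0$, $\phi_0$ and the presample values.
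\item[(iii)] $\omega_n=O(n^{-1/2})$ if and only if $\min\{\E\varepsilon_-^2,\E\varepsilon_+^2\}<\infty$.
\item[(iv)] If the laws in $\mathcal N_n$ are not required to have mean zero, (ii) holds with $\nr{\varepsilon_-}{1/n}$ in place of $\omega_n$. The same bound holds for i.i.d.\ returns with unknown mean.
\end{enumerate}
\end{thm}

For example, take power tails with index $1.2$ for losses and $3$ for gains. Without the restriction on the mean, no forecast beats $n^{-1/6}$. With it, the rate is $n^{-1/2}$.

\begin{thm}\label{clt}
Under [B1]--[B3], if $\min\{\E\varepsilon_-^2,\E\varepsilon_+^2\}<\infty$, then $\mathrm{Err}(\widetilde{ES}_{n+1})=O_p(n^{-1/2})$. Suppose further that $\E\varepsilon_+^2<\infty=\E\varepsilon_-^2$, that the $\alpha$-quantile is unique, and that $\vartheta_0$ is interior to $\Theta$. Then
\[
\frac{\sqrt n\,(\widetilde{ES}_{n+1}-ES_{n+1})}{\sigma_{n+1}V_{n+1}^{1/2}}\stackrel d\to N(0,1),
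\]
where the stationary sequence $V_t>0$ is given in (\ref{var}).
\end{thm}

\begin{cor}\label{level}
Suppose that [B1]--[B3] hold and that $F$ has a bounded density which is continuous and positive at $Q$. Then $\hat Q-Q=O_p(n^{-1/2})$. With $\delta$ and $r$ as in Theorem \ref{garch}(i), $\limsup_nP\{|\hat\tau-\tau|>M\omega_n\}\le\delta$ for some $M<\infty$.
\end{cor}

\section{Conclusion and discussion}
The zero mean of GARCH innovations changes the rate at which ES can be estimated, because it allows unobserved losses to be inferred from ordinary days. Volatility clustering keeps the restriction informative when the mean return is an unknown constant.

The results have limits. If the two tails are equally heavy, the rate does not improve. An error in the assumed mean can enter the estimate multiplied by $1/\alpha$, and an unknown risk premium proportional to $\sigma_t$ removes the improvement, as in Theorem \ref{garch}(iv). The second term of (\ref{omega}) is shown to be necessary at every law and level only when volatility errors may depend on the innovations. Finally, the constants, including the $60$ in $\mathcal W_r$, are not optimised, and we report no numerical study.

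\appendix
\section{Proofs}
We write $P_n[x]=n^{-1}\sum_tx_t$ and $\varphi(w)=w-1-\log w$. Note that $\varphi(w)\ge(\sqrt w-1)^2$, and that $\sum_t\varphi(w_t)=-\sum_t\log w_t$ when $\sum_tw_t=n$. We use the following two-point bound (Tsybakov, 2009, Chapter 2). If $\chi^2(G,F)\le x/n$, every test between $F$ and $G$ from $n$ observations has error probability at least $e^{-x}/4$ under one of them.

\subsection{Two lemmas}
\begin{lemapp}\label{basic}
(a) The norm $\nr Z\rho$ depends only on the law of $|Z|$ and is increasing in $|Z|$. For $1\le s\le2$ and $1\le k\le1/\rho$,
\[
\sqrt\rho\,\E|Z|\le\nr Z\rho\le\rho^{1-1/s}\|Z\|_s,\qquad\nr Z{k\rho}\le\sqrt k\,\nr Z\rho.
\]
Also $\rho^{-1/2}\nr Z\rho\uparrow\|Z\|_2$ as $\rho\downarrow0$, and
\begin{equation}\label{inf}
\nr Z\rho\le\inf_{T>0}\{\rho T+\E\min(|Z|,Z^2/T)\}\le2\nr Z\rho.
\end{equation}
(b) If $F$ has mean zero, then $-\int_0^uF^{-1}\le2S(F)$ for $u\le3\alpha/2$, and $|F^{-1}(u)|\le4|ES|$ for $\alpha/2\le u\le3\alpha/2$.
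\end{lemapp}
\begin{proof}
(a) The claims before (\ref{inf}) follow from H\"older's inequality, rescaling of $u$ and monotone convergence. The left side of (\ref{inf}) follows from $|uZ|\le Tu^2+\min(|Z|,Z^2/T)$. For the right side, let $T\to0$ if $P(Z\ne0)\le\rho$. Otherwise choose $T$ so that $u=\min(1,|Z|/T)$ has $\E u^2=\rho$. Both terms are then at most $\E[u|Z|]$.

(b) The function $\Lambda(u)=-\int_0^uF^{-1}$ is concave and vanishes at $0$ and $1$. Hence $\Lambda(u)\le\Lambda(\alpha)\max\{u/\alpha,1/(1-\alpha)\}$. Now use $-\Lambda(u)/u\le F^{-1}(u)\le\Lambda(u)/(1-u)$.
\end{proof}

\begin{lemapp}\label{conc}
Let $Z_1,\dots,Z_n\ge-4$ be independent and integrable, let $Z$ have their average law, and let $\rho=r/n\le1$.

(a) With probability at least $1-e^{-r}$, for all $k\ge0$ and all $g\in[0,\infty)^n$ with $\sum_t(\sqrt{g_t}-1)^2\le kr$,
\[
P_n[gZ]\ge\E Z-(k+6)(2\nr Z\rho+9\rho).
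\]
(b) There is a constant $s\in(0,1/8]$ such that, with probability at least $1-2e^{-r}$, the weights $v_t=1/(1+sZ_t)$ satisfy $\sum_t\varphi(v_t)\le9r$ and $P_n[vZ]\le\E Z+32\rho$.
\end{lemapp}
\begin{proof}
We apply Chernoff's bound to a bounded transform, as in Catoni (2012). For $x\ge-1/2$ put $y(x)=x/(1+x)$ and $\zeta(x)=x-y(x)=x^2/(1+x)$. Then $|y|\le1$, $y^2\le2\zeta$ and $\zeta\le2\min(|x|,x^2)$. Since $e^z\le1+z+z^2$ for $z\le1$,
\begin{equation}\label{three}
e^{-y}\le1-x+3\zeta,\qquad e^{y/4}\le1+\frac x4-\frac\zeta8,\qquad e^{\varphi(1/(1+x))}=(1+x)e^{-y}\le1+\zeta.
\end{equation}

(a) By (\ref{inf}), there is $T\ge8$ with $\rho T+\E\min(|Z|,Z^2/T)\le2\nr Z\rho+9\rho$. By the first inequality in (\ref{three}), with probability at least $1-e^{-r}$,
\[
P_n[y(Z/T)]\ge\E Z/T-3\E\zeta(Z/T)-\rho.
\]
Minimising over $\sqrt g$ shows that $gx+(\sqrt g-1)^2\ge y(x)$. Therefore $P_n[gZ]\ge\E Z-6\E\min(|Z|,Z^2/T)-(k+1)\rho T$.

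(b) If $\E\zeta(Z/8)\ge8\rho$, choose $s$ with $\E\zeta(sZ)=8\rho$. Otherwise take $s=1/8$. The third inequality in (\ref{three}) gives $\E\exp\sum_t\varphi(v_t)\le e^{8r}$, so the first bound fails with probability at most $e^{-r}$. The second inequality gives
\[
\E\exp\{ns(P_n[vZ]-\E Z)/4\}\le\exp\{-n\E\zeta(sZ)/8\}.
\]
Thus, except with probability $e^{-r}$, $P_n[vZ]-\E Z$ is at most $0$ in the first case and at most $4\rho/s=32\rho$ in the second.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
By scaling, assume $ES=-1$, so that $S(F)=\alpha$ and $|Q|\le4$. Put
\[
\rho=r/n,\qquad\eta=\sqrt{\rho/\alpha},\qquad\Delta=\alpha\eta,\qquad N=\min\{\nr{Z^-}\rho,\nr{Z^+}\rho\}.
\]
Then $\rho\le\Delta$, $\alpha\sqrt\rho\le\Delta$ and $\eta\le C_0^{-1/2}$. Below, $C$ denotes universal constants that do not depend on $C_0$, and $C_0$ is taken large.

The randomised probability integral transform under $F$ gives independent $U_t$, with uniform average law, such that $\varepsilon_t=F^{-1}(U_t)$. Let $I_t=1\{U_t\le\alpha\}$, and note that $Z_t^\pm\ge-4$. Apply Lemma \ref{conc}(a) to $Z^\pm$ and to $\pm1\{U\le u\}$ for $u\in\{\alpha/2,\alpha,3\alpha/2\}$. Apply Lemma \ref{conc}(b) to $Z^\pm$. All the conclusions hold on an event of probability at least $1-12e^{-r}$, and the rest of the proof is deterministic on this event.

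Call $g\ge0$ \emph{moderate} if $\sum_t(\sqrt{g_t}-1)^2\le300r$. For moderate $g$ and the three values of $u$,
\begin{equation}\label{mod}
P_n[gZ^\pm]\ge\alpha-C(\nr{Z^\pm}\rho+\Delta),\qquad|P_n[g1\{U\le u\}]-u|\le C\Delta.
\end{equation}
Fix an admissible $b$. The set $\mathcal B=\{t:b_t\notin[1/2,2]\}$ has at most $3r$ elements.

\emph{Step 1: the minimum in (\ref{est}) is at least $\alpha-C(N+\Delta)$.} Every $w\in\mathcal W_r$ is moderate. Since $w_t\le2+2(\sqrt{w_t}-1)^2$, we have $\sum_{\mathcal B}w_t\le Cr$. Lemma \ref{basic}(b) and (\ref{mod}) give
\[
G_w((-\infty,-8))\le\alpha/2+C\Delta<\alpha<3\alpha/2-C\Delta\le G_w((-\infty,8]).
\]
So $y=Q_\alpha(G_w)$ satisfies $|y|\le8$.

Put $g_t=w_tb_t1\{t\notin\mathcal B\}$. Outside $\mathcal B$ we have $(\sqrt{g_t}-1)^2\le4(\sqrt{w_t}-1)^2+2\log^2b_t$, so $g$ is moderate. Let $I_t'=I_t$ outside $\mathcal B$, and $I_t'=1\{\varepsilon_t<0\}$ on $\mathcal B$. Then $|P_n[wI']-\alpha|\le C\Delta$, and (\ref{RU}) gives
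\[
S(G_w)\ge P_n[w(y-b\varepsilon)I']-\alpha y\ge-P_n[wb\varepsilon I']-C\Delta\ge P_n[gZ^-]-C\Delta.
\]
Adding $\mu(G_w)=P_n[wb\varepsilon]$ before the last inequality gives
\[
S(G_w)+\mu(G_w)\ge P_n[wb\varepsilon(1-I')]-C\Delta\ge P_n[gZ^+]-C\Delta.
\]
The objective in (\ref{est}) is the larger of the two left sides, so (\ref{mod}) proves the claim.

\emph{Step 2: the minimum is at most $\alpha+C\Delta$.} We choose weights that undo the volatility errors. Let $v^\pm$ be the weights from Lemma \ref{conc}(b), and put $v=v^-v^+$. At each date at most one factor differs from $1$. Hence $v_t\le2$, $\sum_t\varphi(v_t)\le18r$ and $P_n[vZ^\pm]\le\alpha+32\rho$. Define
\[
b_t'=\max(b_t,1/2),\qquad\nu=1/P_n[v/b'],\qquad w_t=\nu v_t/b_t'.
\]
On $(0,2]$ we have $(x-1)^2\le4\varphi(x)$ and $\varphi(x)\le\log^2x$. For $x,x'\in(0,2]$ it follows that
\[
\varphi(xx')=\varphi(x)+\varphi(x')+(x-1)(x'-1)\le3\varphi(x)+3\varphi(x').
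\]
Thus $\sum_t\varphi(v_t/b_t')\le57r$. The factor $\nu$ minimises $\sum_t\varphi(\nu v_t/b_t')$, so $w\in\mathcal W_r$. The triangle inequality gives $|\nu^{-1/2}-1|\le\sqrt{57\rho}$, so $|\nu-1|\le C\sqrt\rho$.

Now write $wb=\nu g$. Then $0\le g\le v$, with $g=v$ outside $\mathcal B$. Hence $g$ is moderate and $P_n[gZ^\pm]\le\alpha+C\rho$. Take $y=Q-4\eta$ in (\ref{RU}). Since $(Q-\varepsilon)_+=Z^-+QI$,
\[
(y-b\varepsilon)_+\le b(Z^-+QI)+4(|b-1|-\eta)_+.
\]
The quantity $w_t(|b_t-1|-\eta)_+$ is at most $C\eta^{-1}\log^2b_t$ outside $\mathcal B$, and at most $C$ on $\mathcal B$. Its average is therefore at most $C\Delta$. Since $\mu(G_w)=\nu P_n[g(Z^+-Z^-)]$,
\begin{align*}
S(G_w)+\mu(G_w)_+&\le\nu\max_\pm P_n[g(Z^\pm+QI)]-\alpha Q+C\Delta\\
&\le\nu(\alpha+\alpha Q+C\Delta)-\alpha Q+C\Delta\le\alpha+C\Delta.
\end{align*}
Dividing the two bounds by $-\alpha$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{lower}}
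Keep the notation above, and put $X=(Q-\varepsilon)_+$. The set $\mathcal U=\{u\in L^\infty(F):|u|\le1,\ \E u^2\le\rho\}$ is convex and weak-star compact. By the minimax theorem,
\begin{equation}\label{dual}
\Gamma:=\max\{\E[uX]:u\in\mathcal U,\ \E u=\E[u\varepsilon]=0\}=\inf_{\lambda,k\in\mathbb R}\nr{X+\lambda\varepsilon-k}\rho.
\end{equation}
Let $W=X+\lambda\varepsilon-k$. Lemma \ref{basic}(a) gives $\nr{W-\E W}\rho\le2\nr W\rho$, and
\[
W-\E W=(1-\lambda)Z^-+\lambda Z^++(QI-\E X).
\]
Since $\E X\le5\alpha$, the last bracket has norm at most $9\Delta$. The variables $Z^-$ and $Z^+$ have disjoint supports, and one of $|\lambda|$ and $|1-\lambda|$ is at least $1/2$. Therefore, for every $\rho\le1$,
\begin{equation}\label{gam}
\Gamma\ge N/4-9\Delta/2.
\end{equation}
For a maximiser $u$, let $dG=(1-u/2)\,dF$. This law has mean zero, and $\chi^2(G,F)\le\rho/4$. Taking $y=Q$ in (\ref{RU}) gives $S(G)\le S(F)-\Gamma/2$.

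\emph{Case $N\ge36\Delta$.} The two values of $S$ differ by at least $N/16$, and the two-point bound applies with $b\equiv1$. It remains to bound $\omega_\alpha(G,\rho)$. The law $G$ is that of $F^{-1}(U)$ when $U$ has density $1-u(F^{-1})/2$. By the Cauchy--Schwarz inequality, the $\alpha$-quantile of this $U$ lies in $[\alpha/2,3\alpha/2]$. So the variables $Z^\pm$ for $G$ differ from those for $F$ by at most $4\cdot1\{U\le3\alpha/2\}$. By (\ref{inf}), the change of measure multiplies norms by at most $3$. Since also $S(G)\le S(F)$, we get $\omega_\alpha(G,\rho)\le C\omega_\alpha(F,\rho)$.

\emph{Case $N<36\Delta$.} We use a different $G$. Let $b(u)=1+\eta/2$ if $u\le\alpha$ and $F^{-1}(u)<0$, and let $b(u)=1$ otherwise. Put $d=(\eta/2)\E[\varepsilon_-I]$, which lies in $[\Delta/2,\Delta]$ by Lemma \ref{basic}(b). Let $G$ have quantile function
\[
b(u)F^{-1}(u)+4nd\,1\{u>1-1/(4n)\}.
\]
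Then $G$ has mean zero and $S(G)=S(F)+d$. Each of $Z^\pm$ changes by $d$ in $L^1$, so $\omega_\alpha(G,\rho)\le C\omega_\alpha(F,\rho)$.

Take $b_t=b(U_t)$ if $\sum_tI_t\le4n\alpha$, and $b\equiv1$ otherwise. These factors are admissible. Generate both cases from the same $U_t$. By Markov's inequality and a union bound, the two residual samples coincide with probability at least $1/2$. Hence every estimator errs by at least $d/(2\alpha)\ge\omega_\alpha(F,\rho)/148$ with probability at least $1/4$ in one of the cases.\qed

\subsection{Proof of Proposition \ref{radius}}
For $s\ge2$, let $F_s$ put mass $\alpha/s^2$ at $-s^2$, mass $\alpha-\alpha/s^2$ at $-1$, and mass $1-\alpha$ at the point of $(0,2]$ that makes the mean zero. Obtain $G_0$ by moving mass $h/(s\sqrt n)$ from $-1$ to $-s^2$. Obtain $G$ from $G_0$ by raising its quantile function on $(1-n^{-2},1)$ until the mean is zero. There is $K$, depending only on $\alpha$, such that for large $n$
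\[
\omega_\alpha(F_s,1/n)\le\frac K{\sqrt n},\quad\omega_\alpha(G,1/n)\le\frac{Ks}{\sqrt n},\quad ES_\alpha(F_s)-ES_\alpha(G)\ge\frac{hs}{\sqrt n}.
\]
Here the first bound uses $Z^+$ and the second uses $Z^-$. Also $\chi^2(G_0,F_s)\le2h^2/(\alpha n)$.

Suppose that such $T_n$ exist. Choose $M_0$ at which the upper limit is at most $1/4$, and put $h=2KM_0$. For large $n$, the event $\{|T_n-ES_\alpha(G)|\le KM_0s/\sqrt n\}$ has probability at least $1/2$ under $G_0$. By the Cauchy--Schwarz inequality, its probability under $F_s$ is at least $\exp(-2h^2/\alpha)/4$, which does not depend on $s$. On this event the error at $F_s$ is at least $sM_0\,\omega_\alpha(F_s,1/n)$. Letting $s\to\infty$ gives a contradiction.\qed

\subsection{Proof of Corollaries \ref{moments} and \ref{extreme}}
For Corollary \ref{moments}, let $s=\max(s_-,s_+)$ and $\rho=r/n$. We have $|ES|\le1/\alpha$ and $|Z^\pm-\varepsilon_\pm|\le|Q|\le4/\alpha$. Lemma \ref{basic}(a) and Theorem \ref{upper} give the upper bound. For the lower bound, let $F$ put mass $\rho$ at each of $\pm\rho^{-1/s}$ and the rest at zero. Define $G$ in the same way, with masses $3\rho/4$ at the same points. Both laws are in the class, $\chi^2(G,F)\le\rho/4$, and their ES values differ by $\rho^{1-1/s}/(4\alpha)$.

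For Corollary \ref{extreme}, we have $-F^{-1}(u)\asymp u^{-1/a}$ near zero and $S(F)\asymp\alpha^{1-1/a}$. If $a>2$, then $\|Z^-\|_2\asymp\alpha^{1/2-1/a}$. If $a<2$, the same holds for $\|Z^+\|_2$. In both cases the first term of (\ref{omega}) is at most a constant times the second.

Let $a=2$. Then $\nr{Z^-}\rho\asymp\sqrt{\rho\log(\alpha/\rho)}$ and $\nr{Z^+}\rho\asymp\sqrt{\rho\log(1/\alpha)}$. For the upper bounds, use the $L^1$ norm on $\{U\le\rho\}$ and the $L^2$ norm elsewhere. For the lower bounds, take $|u|$ proportional to $\varepsilon_-$ on $\{\rho<U\le\alpha\}$ and on $\{U>\alpha\}$, respectively.\qed

\subsection{Proof of Proposition \ref{first}}
Constants may now depend on the model, and $\varrho$ denotes constants in $(0,1)$.

\emph{Reduction to the stationary solution.} The variables $|Y_t-m_0|^{1/2}$ obey a standard GARCH recursion. So [B2] implies that its top Lyapunov exponent is negative (Bougerol and Picard, 1992), and that the stationary solution is ergodic with a finite moment of some positive order (Berkes et al., 2003). The observed process thus differs from the stationary one driven by the same innovations by $O(\varrho^t)$ almost surely. For the stationary process define
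\[
\sigma_t(\vartheta)=a_0(\phi)+\sum_{j\ge1}a_j(\phi)|Y_{t-j}-m|,
\]
where $a_0=\beta_0/A(1)$ and $\sum_{j\ge1}a_jz^j=B(z)/A(z)$. Uniformly on $\Theta$, we have $a_j\le C\varrho^j$ and $\tilde\sigma_t(\vartheta)-\sigma_t(\vartheta)=O(\varrho^t)$ almost surely, and both volatilities are bounded away from zero. The summand in (\ref{ql}) is Lipschitz in $(Y_t,\tilde\sigma_t)$. Hence (\ref{ql}) differs from its stationary version by a series that converges uniformly to a continuous function of $\vartheta$. We use stationary quantities until the last paragraph.

\emph{The local coordinates.} Put
\[
e_t(\vartheta)=\Big(\kappa-\kappa_0+\frac{m-m_0}{\sigma_t(\vartheta)},\ \log\frac{\sigma_t(\vartheta)}{\sigma_t}\Big)^T.
\]
For $j\ge1$, $a_j$ is a polynomial of degree at most $j$ with nonnegative coefficients, so $|\nabla a_j|\le Cja_j$ on $\Theta$. It follows that $e_t$ is Lipschitz on $\Theta$ with constant
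\[
L_t=C+C\sum_{j\ge1}j\min\{1,\varrho^j(1+|Y_{t-j}|)\}.
\]
This variable is independent of $\varepsilon_t$. It has moments of all orders, because $Y_t$ has a moment of positive order. Since $Y_s\ne m_0$ almost surely, $e_t$ is almost surely differentiable at $\vartheta_0$. Call its Jacobian $D_t$.

Suppose that $e_t(\vartheta)=0$ almost surely. As $\sigma_t$ is not constant, $m=m_0$ and $\kappa=\kappa_0$. As $|\varepsilon_s|$ is not a function of its past, $a_j(\phi)=a_j(\phi_0)$ for all $j$. Coprimality then gives $\phi=\phi_0$. Similarly, suppose that $D_tx=0$ almost surely. The $m$ and $\kappa$ entries of $x$ vanish, and the derivatives in direction $x$ satisfy $\dot a_0=0$ and $\dot BA=B\dot A$. So $A$ divides $\dot A$. Since $\deg\dot A\le\deg A$ and $\dot A(0)=0$, we get $\dot A=\dot B=0$, and hence $x=0$.

\emph{The criterion.} Up to a term free of $\vartheta$, the stationary criterion is
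\[
M_n(\vartheta)=\sum_t\{\ell(\varepsilon_t,e_t(\vartheta))-\ell(\varepsilon_t,0)\},\quad
\ell(\varepsilon,z)=z_2+\log\{1+(\varepsilon e^{-z_2}-\kappa_0-z_1)^2\}.
\]
The first three $z$-derivatives of $\ell$ are bounded when $z_1$ is bounded, as it is here. By our normalisation, $\E\ell(\varepsilon,z)$ has its unique minimum at $0$. Thus $\psi_t=\nabla\ell(\varepsilon_t,0)$ has mean zero.

The Hessian $H$ of $\E\ell$ at $0$ is positive definite. Indeed, in the coordinates $(l,\log s)$, direct differentiation shows that it equals $\mathrm{Id}-\E[\xi\xi^T]$, where $\xi=(-2x,1-x^2)^T/(1+x^2)$ and $x=\varepsilon-\kappa_0$. The vector $\xi$ has length one and is not confined to a line. Consequently $J=\E[D_t^THD_t]$ is positive definite.

The uniform ergodic theorem now gives $\hat\vartheta\to\vartheta_0$ almost surely. With $x=\vartheta-\vartheta_0$ and $W_n(\vartheta)=\sum_t\psi_t^Te_t(\vartheta)$, Taylor's formula gives
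\begin{equation}\label{taylor}
M_n(\vartheta)=W_n(\vartheta)+\frac12\sum_tx^TD_t^T\nabla^2\ell(\varepsilon_t,0)D_tx+|x|^2\sum_tR_t(\vartheta).
\end{equation}
Here $\sup_{|x|\le\epsilon}|R_t|$ is at most $CL_t^2$ and tends to zero with $\epsilon$. By dominated convergence and the ergodic theorem, eventually $M_n(\vartheta)\ge W_n(\vartheta)+cn|x|^2$ on a fixed neighbourhood of $\vartheta_0$.

Burkholder's inequality gives $\|W_n(\vartheta)-W_n(\vartheta')\|_k\le C_k\sqrt n|\vartheta-\vartheta'|$ for every $k\ge2$. Chaining with $k>\dim\Theta$ (van der Vaart and Wellner, 1996, Theorem 2.2.4) yields $\E\sup_{|x|\le\epsilon}|W_n|\le C\sqrt n\,\epsilon$. So, with probability at least $1-C2^{-j}$, we have $W_n+cn|x|^2\ge c4^j/2$ on the shell $2^j\le\sqrt n|x|\le2^{j+1}$. Since $M_n(\hat\vartheta)\le O_p(1)$, summing over large $j$ gives $\hat x:=\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$.

\emph{The residuals.} For the observed process, $|\log(\hat\sigma_t/\sigma_t)|\le L_t|\hat x|+O(\varrho^t)$, and $\max_{t\le n+1}L_t=o_p(\sqrt n)$. Hence, uniformly in $t\le n$,
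\begin{equation}\label{res}
|\hat\varepsilon_t-\varepsilon_t|\le O_p(1)\,(n^{-1/2}L_t+\varrho^t)(1+|\varepsilon_t|).
\end{equation}
The remaining claims follow, since $\E L_t^2$ and $\E[L_t|\varepsilon_t|]$ are finite.\qed

\subsection{Proof of Theorem \ref{garch}}
Part (iii) follows from Lemma \ref{basic}(a), which also gives $\omega_n\ge n^{-1/2}\E\varepsilon_+$.

(i) We have $|Z^\pm-\varepsilon_\pm|\le|Q|$. Lemma \ref{basic} therefore gives $\omega_\alpha(G,r/n)\le C\omega_n$ uniformly on $\mathcal N_n$. Apply Theorem \ref{upper} to the true innovations; it fails with probability less than $\delta/2$. Both $S$ and $S+\mu$ are $1$-Lipschitz for the Wasserstein distance, and the weights in $\mathcal W_r$ are at most $2+120r$. Replacing innovations by residuals thus changes (\ref{est}) by at most $(2+120r)\alpha^{-1}P_n|\hat\varepsilon-\varepsilon|$. Finally, $P_G(E)^2\le eP_F(E)$ for $G\in\mathcal N_n$ and all events $E$ determined by time $n$. So Proposition \ref{first} holds uniformly on $\mathcal N_n$, and (i) follows.

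(ii) Take $\rho=1/n$ in (\ref{dual}). Since $F$ is continuous, $X$ is not almost surely affine in $\varepsilon$. Hence
\[
\Gamma\ge n^{-1/2}\inf_{\lambda,k}\E|X+\lambda\varepsilon-k|\ge cn^{-1/2}.
\]
Also (\ref{gam}) gives $\Gamma\ge\omega_n/4-Cn^{-1/2}$. Together these imply $\Gamma\ge c\,\omega_n$. The law $G$ defined after (\ref{gam}) lies in $\mathcal N_n$. Given the presample values, $(T-m_0)/\sigma_{n+1}$ is an estimator of the innovation ES based on $\varepsilon_1,\dots,\varepsilon_n$. The two-point bound applies, and $e^{-1/4}/4>1/6$.

(iv) Drop the constraint $\E[u\varepsilon]=0$. Then $\lambda=0$ in (\ref{dual}), and the same argument gives $\Gamma\ge c\nr{\varepsilon_-}{1/n}$. The argument also allows $\sigma_t$ to be constant. In that case the mean of $G$ can be absorbed in the unknown $m_0$.\qed

\subsection{Proof of Theorem \ref{clt} and Corollary \ref{level}}
Let $F_n$ be the empirical law of the innovations. In (\ref{RU}), take $y=Q$ for an upper bound. For a lower bound, use $(y-\varepsilon)_+\ge(y-\varepsilon)I$ at $y=Q_\alpha(F_n)$. For some $y_n$ between these two points, we obtain
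\begin{equation}\label{lin}
S(F_n)=P_n[Z^-]+y_n(P_n[I]-\alpha),\quad S(F_n)+\mu(F_n)=P_n[Z^+]+y_n(P_n[I]-\alpha).
\end{equation}
By Proposition \ref{first}, $P_n[\hat\varepsilon_\pm^2]$ is $O_p(1)$ if $\E\varepsilon_\pm^2<\infty$, and diverges otherwise. So $\hat\lambda$ selects a side with finite variance, with probability tending to one. Now (\ref{lin}), the Wasserstein bound and Proposition \ref{first} give the first claim of Theorem \ref{clt}.

For the second claim we may take $\hat\lambda=1$. For fixed $x$, the variance of $W_n(\vartheta_0+x/\sqrt n)-n^{-1/2}\sum_t\psi_t^TD_tx$ tends to zero by dominated convergence. The chaining bound makes the convergence uniform on compact sets. Then (\ref{taylor}) gives
\[
\hat x=-J^{-1}P_n[D^T\psi]+o_p(n^{-1/2}).
\]
Let $d_t^T$ be the second row of $D_t$, and let $\iota$ be the unit vector in the $m$ direction. By differentiability, dominated convergence and the ergodic theorem,
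\[
P_n\big|\hat\varepsilon-\varepsilon+(\varepsilon d+\iota/\sigma)^T\hat x\big|=o_p(n^{-1/2}).
\]

For a sample $z$, the functional $S+\mu$ is the maximum of $P_n[kz]$ over $k\in[0,1]^n$ with $P_n[k]=1-\alpha$. Its change from $F_n$ to $\hat F_n$ therefore lies between the values of $P_n[k(\hat\varepsilon-\varepsilon)]$ at the two maximisers. The quantile is unique and $F$ is continuous, so both maximisers satisfy $P_n|k-1\{\varepsilon>Q\}|=o_p(1)$. By (\ref{res}) and the integrability of $L_t(1+|\varepsilon_t|)$, the change equals
\[
-\{S(F)\,\E d_1+(1-\alpha)\E[\sigma_1^{-1}]\iota\}^T\hat x+o_p(n^{-1/2}).
\]
Also $y_n\to Q$ in probability in (\ref{lin}). Collecting terms,
\[
\frac{\widetilde{ES}_{n+1}-ES_{n+1}}{\sigma_{n+1}}=-\frac{P_n[\varepsilon\vee Q]-\E[\varepsilon\vee Q]}\alpha+\pi_{n+1}^T\hat x+o_p(n^{-1/2}),
\]
where, in terms of the stationary solution,
\[
\pi_t=ES\,(d_t-\E d_1)+\Big\{\sigma_t^{-1}+\frac{1-\alpha}\alpha\E\sigma_1^{-1}\Big\}\iota.
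\]
Define
\begin{equation}\label{var}
V_t=V(\pi_t),\qquad V(\pi)=\mathbf{Var}\{(\varepsilon_1\vee Q)/\alpha+\pi^TJ^{-1}D_1^T\psi_1\}.
\end{equation}
We have $V(\pi)>0$ for every $\pi$. Indeed, given the past, the second term is rational in $\varepsilon_1$, and no rational function agrees $F$-almost everywhere with $\varepsilon\vee Q$.

The martingale central limit theorem applies jointly to the two averages. They are asymptotically independent of $\pi_{n+1}$. To see this, approximate $\pi_{n+1}$ by a function of a fixed number of the latest innovations, and delete the corresponding summands. This proves the normal limit.

For Corollary \ref{level}, fix $z$ with $|z-Q|\le1$. Use (\ref{res}), outside an event whose probability is small for large $M$. If $t>\sqrt n$ and $z$ lies between $\varepsilon_t$ and $\hat\varepsilon_t$, then $|\varepsilon_t-z|\le ML_t/\sqrt n$. This has probability at most $CM/\sqrt n$. Hence $\hat F_n(z)-F(z)=O_p(n^{-1/2})$, with constants free of $z$. Taking $z=Q\pm M'/\sqrt n$ for large $M'$ gives $\hat Q-Q=O_p(n^{-1/2})$. The denominator in (\ref{tau}) equals $\E|\varepsilon-Q|>0$, so $\tau$ is locally Lipschitz in $(Q,ES)$. The bound on $\widehat{ES}-ES$ from the proof of Theorem \ref{garch}(i) completes the proof.\qed

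\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agrawal, S., Koolen, W.M., Juneja, S., 2021. Optimal best-arm identification methods for tail-risk measures. NeurIPS 34.

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Annals of Mathematical Statistics 27, 1115--1122.

Bartl, D., Eckstein, S., 2024. Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

Berkes, I., Horv\'ath, L., Kokoszka, P., 2003. GARCH processes: structure and estimation. Bernoulli 9, 201--227.

Bougerol, P., Picard, N., 1992. Stationarity of GARCH processes and of some nonnegative time series. Journal of Econometrics 52, 115--127.

Catoni, O., 2012. Challenging the empirical mean and empirical variance: a deviation study. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 48, 1148--1185.

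Coelho, R., 2026. Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.

Dang, T., Lee, J.C.H., Song, M., Valiant, P., 2023. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. NeurIPS 36.

Donoho, D.L., 1988. One-sided inference about functionals of a density. Annals of Statistics 16, 1390--1420.

Douady, A., Earle, C.J., 1986. Conformally natural extension of homeomorphisms of the circle. Acta Mathematica 157, 23--48.

Hill, J.B., 2015. Expected shortfall estimation and Gaussian inference for infinite variance time series. Journal of Financial Econometrics 13, 1--44.

Jones, M.C., 1994. Expectiles and M-quantiles are quantiles. Statistics \& Probability Letters 20, 149--153.

Linton, O., Xiao, Z., 2013. Estimation of and inference about the expected shortfall for time series with infinite variance. Econometric Theory 29, 771--807.

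McNeil, A.J., Frey, R., 2000. Estimation of tail-related risk measures for heteroscedastic financial time series: an extreme value approach. Journal of Empirical Finance 7, 271--300.

Newey, W.K., Steigerwald, D.G., 1997. Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. Econometrica 65, 587--599.

Owen, A., 1990. Empirical likelihood ratio confidence regions. Annals of Statistics 18, 90--120.

Peng, L., 2004. Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. Annals of Statistics 32, 1192--1214.

Prashanth, L.A., Jagannathan, K., Kolla, R.K., 2020. Concentration bounds for CVaR estimation: the cases of light-tailed and heavy-tailed distributions. ICML 37.

Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. Annals of Statistics 22, 300--325.

Rietz, T.A., 1988. The equity risk premium: a solution. Journal of Monetary Economics 22, 117--131.

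Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. Journal of Banking \& Finance 26, 1443--1471.

Szechtman, R., Glynn, P.W., 2001. Constrained Monte Carlo and the method of control variates. Proceedings of the Winter Simulation Conference.

Taylor, J.W., 2008. Estimating value at risk and expected shortfall using expectiles. Journal of Financial Econometrics 6, 231--252.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Wu, S., Zhang, Y., Zhao, J., Shen, L., 2018. Conditional tail-related risk estimation using composite asymmetric least squares and empirical likelihood. arXiv:1807.01666.
\par\endgroup
\end{document}
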